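# NECESSARY AND SUFFICIENT CONDITIONS FOR THE CONSISTENCY OF NEAREST NEIGHBOR ESTIMATES WITH ARBITRARY WEIGHTS

Claude

*Autonomous unpublished manuscript*

A nearest neighbor regression estimate gives the weight $v_{ni}$ to the response of the $i$th nearest of $n$ observations. We find all arrays of real weights for which it is universally consistent in the sense of Stone. The same conditions give convergence at almost every point. They are necessary for this as well for a dense $G_\delta$ set of norms on $R^d$, $d\ge3$, but they are not necessary on the line. For probability weights and bounded responses we compute the worst limiting error over all distributions and norms, and characterize Bayes risk consistency. The decisive quantities are the sums of the weights between consecutive squares. For example, the average over the neighbors of ranks $\lfloor j^a\rfloor$, $j\le k$, is consistent if and only if $a\le2$.

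*Key words and phrases.* Regression function, nearest neighbor rule, universal consistency, almost everywhere convergence, discrimination, generic norm.

## 1. Introduction

Consider an i.i.d. sequence $(X,Y),(X_1,Y_1),\dots$ in $R^d\times R$ with $E|Y|<\infty$. Write $\mu$ for the law of $X$, and $m(x)=E(Y|X=x)$. Fix a norm, and let $(X_{(i)},Y_{(i)})$ be the observation, among the first $n$, that is $i$th nearest to $x$. Ties go to the smaller index. Given real numbers $v_{ni}$, put

$$m_n(x)=\sum_{i=1}^n v_{ni}Y_{(i)}. \tag{1.1}$$

The two classical requirements are that, for all $p\ge1$ and all distributions with $E|Y|^p<\infty$,

$$E|m_n(X)-m(X)|^p\to0, \tag{1.2}$$

$$E|m_n(x)-m(x)|^p\to0\quad\text{for almost all }x(\mu). \tag{1.3}$$

Stone (1977) proved (1.2) for nonincreasing probability weights that tend to zero and concentrate on ranks $o(n)$. Among monotone weights this is best possible (Biau and Devroye, 2015, Chapter 10). Stone's general criterion for nonnegative weights involves an $L^1(\mu)$ operator inequality, and does not say which arrays satisfy it for every $\mu$.

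Devroye (1981) proved (1.3) for probability weights that are $O(1/k)$ and vanish beyond rank $k$, where $k\to\infty$ and $k/n\to0$. He noted that neither set of conditions contains the other, and that (1.2) does not formally give (1.3). His passage from pointwise to global convergence costs a logarithmic moment. Devroye (1982) added necessary conditions for bounded $Y$, which are sharp for equal weights. Much later work keeps equal weights and strengthens the convergence or enlarges the space (Walk, 2008; Györfi, Pestov, Walk and Weiss, 2026), although weights of both signs are used to reduce bias (Samworth, 2012).

We ask which arrays are consistent, and whether (1.2) and (1.3) are the same property. Define

$$g_n(u)=n\sum_{i=1}^n|v_{ni}|\binom{n-1}{i-1}u^{i-1}(1-u)^{n-i},\qquad g_n^*(u)=\sup_{u\le t\le1}g_n(t). \tag{1.4}$$

Our conditions are

$$\text{(i) }\max_i|v_{ni}|\to0,\qquad\text{(ii) }\sum_{i\le tn}v_{ni}\to1\ \text{ for all }0<t\le1, \tag{1.5}$$

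and

$$B=\sup_n\int_0^1g_n^*(u)\,du<\infty. \tag{1.6}$$

If the weights vanish beyond rank $n/2$, and $V_{nj}$ is the sum of $|v_{ni}|$ over $j^2\le i<(j+1)^2$, then (1.6) says that $\sum_j\max_{l\ge j}V_{nl}$ is bounded (Section 6).

For every dimension and norm, (1.2) is equivalent to (1.5) and (1.6), and implies (1.3). The converse depends on the space: it holds for a generic norm when $d\ge3$, and fails when $d=1$. These results are in Sections 2 and 3. Sections 4 and 5 treat bounded responses and discrimination, where a weaker condition replaces (1.6). For each of these properties we thus obtain exactly the arrays that have it in all finite-dimensional normed spaces. The sufficiency proofs build on those of Stone and Devroye. The main new tool is the construction in Lemma 2.1.

For fixed $n$, the law of $m_n$ is unchanged if ties are broken by auxiliary independent uniform variables $Z_i$. Fix $x$, and set

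$$U=\mu\{y:\|y-x\|<\|X-x\|\}+Z\,\mu\{y:\|y-x\|=\|X-x\|\}.$$

Then $U$ is uniform on $[0,1]$, and the observations are ranked by their values of $U$. Given the order statistics $U_{(i)}$, the ranked observations are independent, and the $i$th has the law of $(X,Y)$ given $U=U_{(i)}$. With $f_x(u)=E\{f(X)|U=u\}$ we therefore have

$$T_nf(x):=E\sum_i|v_{ni}|f(X_{(i)})=\int_0^1g_n(u)f_x(u)\,du. \tag{1.7}$$

We shall use that $\max_iE|U_{(i)}-i/n|\to0$. In particular, for probability weights, (1.5)(ii) is equivalent to $\int_t^1g_n\to0$ for all $t>0$.

Write $[\psi]=\sup_{t>0}t^{-1}\int_0^t|\psi|$, and $\delta(H)=[I_H]$ for a Borel set $H$. Since $g_n^*$ is a mixture of the functions $t^{-1}I_{[0,t]}$,

$$\int g_n|\psi|\le[\psi]\int g_n^*. \tag{1.8}$$

Lebesgue measure is denoted by $\lambda$. Finally, let $S_tf(x)=t^{-1}\int_0^tf_x$ and $Mf=\sup_{0<t\le1}S_t|f|$. The next lemma collects known facts.

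**LEMMA 1.1.** *For $f\in L^1(\mu)$, we have $S_t|f-f(x)|(x)\to0$ as $t\to0$, for almost all $x(\mu)$. Also, with $C$ depending only on the normed space,*

$$\mu\{Mf>s\}\le \frac Cs\int|f|\,d\mu,\qquad \int S_t|f|\,d\mu\le C\int|f|\,d\mu.$$

**PROOF OF LEMMA 1.1.** $S_tf(x)$ is a convex combination of the $\mu$-averages of $f$ over an open and a closed ball centered at $x$. Their common radius tends to zero with $t$ when $x$ is in the support. The first two assertions are thus Besicovitch's differentiation theorem and maximal inequality, which hold for all norms (Federer, 1969, Sections 2.8 and 2.9).

The third is Stone's cone argument. Given $X=z$, we must show that the expected measure of $\{x:U\le t\}$ is at most $Ct$. The point $x=z$ contributes at most $t$. Partition the unit sphere into finitely many sets of diameter less than one, and form the corresponding cones with vertex $z$. If $x,y$ lie in one cone and $0<\|y-z\|\le\|x-z\|$, then $\|y-x\|<\|z-x\|$. Hence each cone contributes at most $t$. ∎

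## 2. Pointwise consistency

**THEOREM 2.1.** (a) *For every $d$ and every norm, (1.5) and (1.6) imply (1.3).*

(b) *For $d\ge3$ there is a dense $G_\delta$ set of norms, called test norms, for each of which (1.3) with $p=1$ implies (1.5) and (1.6). This set does not depend on the weights.*

REMARK 2.1. Norms carry the topology of uniform convergence on bounded sets. An array that violates the conditions therefore fails for norms arbitrarily close to the Euclidean one.

REMARK 2.2. Nonincreasing probability weights have $g_n^*=g_n$, and Devroye's weights are dominated by a multiple of such weights. So (a) covers both classes. Integrable monotone majorants are familiar from the theory of singular integrals at Lebesgue points (Faddeev, 1936). That theory produces divergence at one point. In (b) the same unfavorable arrangement must be seen from a set of points of positive measure.

A *pattern* consists of positive integers $N,K,b$ with $b\ge2$ and $N\ge4K$, and a set $D\subset\{1,\dots,K\}$ such that

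$$|D\cap[1,k]|\le k/b\quad\text{for all }k. \tag{2.1}$$

A norm *realizes* the pattern if there are a set $F$ of $N$ points and subsets $A,G$, with $|A|\le N/b$ and $|G|\ge N/4$, such that the following holds. For all $x\in G$ and $k\in D$, the $k$th nearest point to $x$ in $F$ is untied and belongs to $A$. Here $x$ itself has rank one. A *test norm* is a norm that realizes all patterns.

**LEMMA 2.1.** *For $d\ge3$ the test norms form a dense $G_\delta$ set. For $d\ge1$, every norm realizes the patterns in which all elements of $D$ exceed $\lceil K/3\rceil$.*

**PROOF OF LEMMA 2.1.** For the second assertion, work on a line. Put $\lceil K/3\rceil$ points in $[0,1/3]$ and assign them to $G$. Add the points $1,\dots,K-\lceil K/3\rceil$, and assign to $A$ those whose rank lies in $D$. Take $\lfloor N/K\rfloor$ widely separated copies, and put the remaining points far away. Then $|A|\le N/b$ and $|G|\ge(N-K)/3\ge N/4$.

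A realization involves finitely many strict inequalities, and there are countably many patterns. So the test norms form a $G_\delta$ set, and it remains to prove density.

*The norm.* Let $\|\cdot\|_0$ be a norm and $0<\epsilon<1$. Choose a unit vector $y_0$ and a functional $a_1$ of norm one with $a_1(y_0)=1$. Choose independent functionals $a_2,w$ that vanish at $y_0$ and are so small that

$$|a(y)|+|w(y)|\le(1+\epsilon)\|y\|_0.$$

Here $a=(a_1,a_2)$ and $|a|$ is its Euclidean length. We place all points in a three-dimensional subspace containing $y_0$ on which $(a,w)$ are coordinates. Let $e_0=(1,0)$ and $e_\alpha=(\cos\alpha^{-1},\sin\alpha^{-1})$ for $\alpha=1,2,\dots$. All inner products of these vectors exceed $1/2$. Define

$$\|y\|=\max\Big\{(1-\epsilon)\|y\|_0,\ \sup_{\alpha\ge1}\max_{(\rho,c)\in C_\alpha}|\rho\,e_\alpha\cdot a(y)-c\,w(y)|\Big\}, \tag{2.2}$$

where each $C_\alpha\subset[0,1]^2$ is a finite set containing $(1,0)$. This norm lies between $(1-\epsilon)\|\cdot\|_0$ and $(1+\epsilon)\|\cdot\|_0$. We choose the $C_\alpha$ by going through the patterns in turn. Those never specified equal $\{(1,0)\}$.

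*The points.* Fix a pattern. Call $j\in\{1,\dots,N\}$ *marked* if $b$ divides $j$. Give each unmarked $i$ its own index $\alpha(i)$, not used before, and write $e(i)=e_{\alpha(i)}$. Take $\alpha(i)$ so large that $(1-\epsilon)\|(e(i),0)\|_0<1$. With $\omega_j=2+1/j$ and $R$ large, set

$$y_j=R^j(e(j),0)\quad(j\text{ unmarked}),\qquad y_j=R^j(e_0,\omega_j)\quad(j\text{ marked}).$$

Let $A$ consist of the marked points, and $G$ of the unmarked $y_i$ with $i\ge2K$. Then $|A|\le N/b$ and $|G|\ge(N-2K)/2\ge N/4$.

Fix $y_i\in G$. For large $R$, whatever the sets $C_\alpha$, we have $\|y_i-y_j\|>R^i$ when $j>i$. When $j<i$, we have $y_i-y_j=R^i\{(e(i),0)+O(1/R)\}$. Since $e(i)$ is isolated among the $e_\alpha$, the maximum in (2.2) is then attained at $\alpha(i)$. Thus

$$\sigma_j:=R^i-\|y_i-y_j\|=\min_{(\rho,c)\in C_{\alpha(i)}}\{(1-\rho)R^i+\rho\,e(i)\cdot a(y_j)-c\,w(y_j)\}. \tag{2.3}$$

For unmarked $j<i$ the minimum is at $\rho=1$, and $R^j/2\le\sigma_j\le R^j$.

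*For the marked $j<i$, the $\sigma_j$ can be given arbitrary values $s_j\in[0,2R^{j-1}]$.* To see this, put $\theta=e(i)\cdot e_0$. Let $C_{\alpha(i)}$ consist of $(1,0)$ and, for each marked $j<i$, the pair defined by

$$\rho_j=1-5R^{j-1-i},\qquad 5R^{j-1}+R^j(\rho_j\theta-c_j\omega_j)=s_j.$$

As $R\to\infty$, $\rho_j\to1$ and $c_j\to\theta/\omega_j$, uniformly in the $s_j$. So these pairs lie in $[0,1]^2$ for large $R$. At a marked point $y_l$, $l<i$, the pair $(\rho_j,c_j)$ contributes to (2.3) the value

$$5R^{j-1}+R^l(\rho_j\theta-c_j\omega_l).$$

For $l=j$ this is $s_l$. For $l<j$ it is at least $5R^{j-1}-3R^l\ge s_l$. For $l>j$ the parenthesis tends to $\theta(1-\omega_l/\omega_j)>0$, so the value exceeds $s_l$ for large $R$. The pair $(1,0)$ contributes $\theta R^l\ge s_l$. Hence $\sigma_l=s_l$.

*The ranks.* List $D$ as $k_1<k_2<\cdots$; by (2.1), $k_h\ge hb$. List the unmarked indices up to $i$ as $i=i_1>i_2>\cdots$, and the marked ones as $j_1>j_2>\cdots$. There are at least $K$ of the former and $|D|$ of the latter.

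The interval $(j_h,i]$ contains at most $h(b-1)\le k_h-h$ unmarked indices. So $i'=i_{k_h-h+1}$ is smaller than $j_h$, and we may prescribe

$$s_{j_h}=\sigma_{i'}+1/h,\qquad h\le|D|.$$

Put $s_j=0$ for the other marked $j<i$. The points closer to $y_i$ than $y_{j_h}$ are then those with indices $i_1,\dots,i_{k_h-h}$ and $j_1,\dots,j_{h-1}$. All others are strictly farther. Thus $y_{j_h}$ has rank $k_h$. ∎

**LEMMA 2.2.** *For each $r\ge1$, let $\mathcal H_r$ be a family of triples $(n,b,H)$, where $b\ge2$ is an integer and $0<\delta(H)\le1/b$. Suppose that $\sup H$ takes arbitrarily small values in each family. Suppose also that the norm is a test norm, or that $\sup H\le2\inf H$ for all triples. Then there are triples $(n_r,b_r,H_r)\in\mathcal H_r$, a probability measure $\mu$, sets $A_r$, and $\mu$-independent sets $G_r$ such that*

$$\mu(A_r)\le1/b_r,\qquad\mu(G_r)\ge1/4,\qquad T_{n_r}I_{A_r}\ge(1-2^{-r})\int_{H_r}g_{n_r}\ \text{ on }G_r.$$

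**PROOF OF LEMMA 2.2.** Put $q_0=1$. Given $q_{r-1}$, choose $(n_r,b_r,H_r)\in\mathcal H_r$ with $\sup H_r\le q_{r-1}/8$. For a large integer $N$, let $q=q_{r-1}/N$ and $K=\lceil\sup H_r/q\rceil$. The sequence $\lfloor\lambda(H_r\cap[0,kq])/q\rfloor$, $k\ge0$, increases by zero or one at each step. Let $D$ be the set of $k$ at which it increases. This defines a pattern with $b=b_r$, which the norm realizes for large $N$ under either hypothesis.

Let $H_r'=\bigcup_{k\in D}((k-1)q,kq]$. The primitives of $I_{H_r}$ and $I_{H_r'}$ differ by at most $2q$. Integration by parts therefore gives $\int_{H_r'}g_{n_r}\ge(1-2^{-r})\int_{H_r}g_{n_r}$ for large $N$. Fix such an $N$, put $q_r=q$, and let $F_r$ be a realizing set.

Let $\mu$ be the law of $\sum_r\ell_r\xi_r$, where the digits $\xi_r$ are independent and uniform on $F_r$. Choose $\ell_r>0$ decreasing so fast that $2\sum_{s>r}\ell_s\operatorname{diam}F_s$ is smaller than $\ell_r$ times every positive difference of two distances in $F_r$, the distance zero included. A point of the support then determines its digits. Let $A_r$ and $G_r$ be the events that $\xi_r$ belongs to the corresponding subsets of $F_r$.

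The points that share their first $r-1$ digits with $x$ are closer to $x$ than all other points of the support. They form cells of mass $q_r$, which are ordered by distance as the points of $F_r$ are, apart from ties. So for $x\in G_r$ we have $(I_{A_r})_x=1$ almost everywhere on $H_r'$. Now use (1.7). ∎

The next lemma removes cancellation between weights of opposite signs.

**LEMMA 2.3.** *Let $f_r\ge0$ satisfy $\sum_r\int f_r\,d\mu<\infty$, and let integers $n_r$ be given. There is an integrable $Y$ with $m=0$ and $E|m_{n_r}(x)|\ge\frac12T_{n_r}f_r(x)$ for all $r$ and $x$.*

**PROOF OF LEMMA 2.3.** Put $Y=\sum_rf_r(X)\zeta_r$, where the $\zeta_r$ are independent of each other and of $X$. Let $\zeta_r=\pm2n_r$ with probability $1/(4n_r)$ each, and $\zeta_r=0$ otherwise. By the conditional Jensen inequality, deleting all terms of $Y$ but the $r$th does not increase $E|m_{n_r}(x)|$. Given the $X_j$, the event that $\zeta_r\ne0$ for the $i$th neighbor and for no other has probability at least $1/(4n_r)$. Sum over these disjoint events. ∎

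**PROOF OF THEOREM 2.1.** (a) Note that $\sum_i|v_{ni}|=\int g_n\le B$. First let $Y$ be bounded. Fix $x$ as in Lemma 1.1 for $f=m$, and put $\phi(u)=E(Y|U=u)-m(x)$. Given the $U_{(i)}$, the variance of $m_n(x)$ is $O(\sum_iv_{ni}^2)=o(1)$, and its mean is

$$m(x)\sum_iv_{ni}+\sum_iv_{ni}\phi(U_{(i)}).$$

We show that the last sum tends to zero in mean. Since $t^{-1}\int_0^t|\phi|\to0$, there is $t_0>0$ with $[\phi I_{[0,t_0]}]\le\epsilon$. Choose $\psi\in C^1$ vanishing on $[0,t_0]$ with $\int_{t_0}^1|\phi-\psi|\le\epsilon t_0$. By (1.8), replacing $\phi$ by $\psi$ costs at most $2B\epsilon$ in mean. Replacing $\psi(U_{(i)})$ by $\psi(i/n)$ costs $o(1)$. By (1.5)(ii) and bounded convergence,

$$\sum_iv_{ni}\psi(i/n)=\int_0^1\psi'(t)\sum_{i>tn}v_{ni}\,dt\to0.$$

As $m_n$ is uniformly bounded, (1.3) follows for all $p$.

For general $Y$, let $m_n''$ and $m''$ correspond to $Y''=YI_{(|Y|>k)}$, and let $f_k(x)=E(|Y''|^p|X=x)$. Then

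$$E|m_n''(x)|^p\le B^{p-1}T_nf_k(x),\qquad|m''(x)|^p\le f_k(x). \tag{2.4}$$

By (1.8), $T_nf_k\le B\,Mf_k$. By Lemma 1.1, $f_k$ and $Mf_k$ decrease to zero almost everywhere as $k\to\infty$. This proves (a).

(b) Suppose that (1.6) fails.

*Case 1: the $g_n$ are not uniformly bounded on some $[\epsilon,1]$, $0<\epsilon<1$.* On a line, let $\mu$ be an atom of mass $\epsilon$ at $0$ plus Lebesgue measure on $[\epsilon,1]$. Choose $n_r$ and intervals $J_r\subset[\epsilon,1]$ on which $g_{n_r}\ge4^r$. For $f_r=2^{-r}I_{J_r}/\lambda(J_r)$ we have $T_{n_r}f_r(0)\ge2^r$. Lemma 2.3 contradicts consistency at the atom.

*Case 2: the $g_n$ are uniformly bounded on every such interval.* Then, for all $\epsilon$ and $r$, there are $n$ and $0=t_0<t_1<\dots<t_L\le\epsilon$ with

$$\sum_l(t_l-t_{l-1})g_n(t_l)>4^r. \tag{2.5}$$

Indeed, the integrals over $[0,\epsilon]$ of $u\mapsto\max_{[u,\epsilon]}g_n$ are unbounded. Take a lower Riemann sum exceeding $4^r$, and move each positive node $u$ to the last maximizer of $g_n$ on $[u,\epsilon]$. Summation by parts shows that the sum does not decrease. Delete repeated nodes.

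The set $H=\bigcup_{l\ge1}[t_l,t_l+(t_l-t_{l-1})/b]\subset[0,2\epsilon]$ has $\delta(H)\le1/b$, and $b\int_Hg_n>4^r$ for large $b$. Apply Lemma 2.2 to these triples, and Lemma 2.3 to $f_r=2^{-r}b_rI_{A_r}$. We obtain $m=0$ and $E|m_{n_r}(x)|\ge2^{r-2}$ on $G_r$. Almost every $x$ belongs to infinitely many $G_r$, so (1.3) fails.

Thus (1.6) holds. For (1.5)(i), let $X$ be constant and $Y$ a random sign; then $E|m_n|\ge\max_i|v_{ni}|$. For (ii), let $X$ take two values with probabilities $t$ and $1-t$, and let $Y$ be the indicator of the first. At the first value, $m_n=\sum_iv_{ni}I_{(U_{(i)}\le t)}$ tends to one in mean, and

$$E\Big|m_n-\sum_{i\le tn}v_{ni}\Big|\le\int_{|u-t|\le\epsilon}g_n+B\max_iP\{|U_{(i)}-i/n|>\epsilon\}.$$

Since $g_n(u)\le B/u$, (ii) follows on letting $n\to\infty$ and then $\epsilon\to0$. ∎

## 3. Global consistency

**THEOREM 3.1.** *Fix any dimension and any norm. Property (1.2) holds if and only if (1.5) and (1.6) hold. The case $p=1$ of (1.2) already implies these conditions. In particular, (1.2) implies (1.3).*

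**THEOREM 3.2.** *For $d=1$ there are probability weights that satisfy (1.3) but not (1.2).*

**PROOF OF THEOREM 3.1.** Assume the conditions. For bounded $Y$, use Theorem 2.1 and bounded convergence. Lemma 1.1 and the mixture representation of $g_n^*$ give $\int T_nf\,d\mu\le CB\int f\,d\mu$ for $f\ge0$. The general case follows by integrating (2.4).

Conversely, Case 1 and the proof of (1.5) in Section 2 used only consistency at an atom, which (1.2) provides. It remains to exclude Case 2 for an arbitrary norm.

For each $r$, take $n=n_r$ and $t_1,\dots,t_L$ from (2.5) with $\epsilon=2^{-r-1}$. On a line, put mass $t_l-t_{l-1}$ at $3r+3^{l-L}$, and a small mass $\eta\le2^{-r-1}$ at $3r$. Put at $0$ the mass left over after all $r$. Seen from $3r+3^{l-L}$, the atom $3r$ corresponds to $U\in[t_l,t_l+\eta]$. Hence $f_r=2^{-r}\eta^{-1}I_{\{3r\}}$ has integral $2^{-r}$, and for small $\eta$,

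$$\int T_{n_r}f_r\,d\mu\ge2^{-r}\sum_l(t_l-t_{l-1})\,\eta^{-1}\int_{t_l}^{t_l+\eta}g_{n_r}>2^r.$$

Lemma 2.3 now contradicts (1.2). ∎

**PROOF OF THEOREM 3.2.** For $r\ge1$, let $L=8^r$ and

$$J_l=[2^{-l},2^{-l}+2^{-l-r}],\qquad L<l\le2L.$$

Let $\gamma_r$ be a continuous probability density that gives mass $1/L$ to each $J_l$ and is at most $2/\{L\lambda(J_l)\}$ there. If $v_{ni}=\int_{(i-1)/n}^{i/n}\gamma_r$, then $g_n\to\gamma_r$ uniformly by Bernstein's theorem. Use these weights with $r=r(n)\to\infty$ so slowly that $\max_iv_{ni}\to0$ and $\sup|g_n-\gamma_{r(n)}|\to0$.

Then (1.5) holds. The set $H=\bigcup J_l$ has $\delta(H)\le2^{1-r}$, while $\int_Hg_n\to1$. By (1.8), condition (1.6) fails, and so does (1.2).

We claim that for integrable $f\ge0$ and $\tau>0$,

$$\mu\{\limsup_nT_nf>8\tau\}\le\tau^{-1}\int f\,d\mu. \tag{3.1}$$

Let $Q$ be the quantile function of $\mu$. Put $\phi=f\circ Q$ on $(0,1)$, and $\phi=0$ elsewhere. For $x=Q(s)$ there are nested intervals $W_t\ni s$ of length $t$ with $\int_0^tf_x=\int_{W_t}\phi$. To obtain them, take the inverse images of balls under $Q$, and interpolate linearly across the intervals that correspond to atoms.

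Let $\Omega$ be the union of the maximal dyadic intervals $P$ on which the mean of $\phi$ exceeds $\tau$. Then $\lambda(\Omega)\le\tau^{-1}\int f\,d\mu$. Call $l$ *bad* for $(s,r)$ if some such $P$ of length at least $2^{-l-r}$ is at distance at most $2^{1-l}$ from $s$. The number $\nu_r(s)$ of bad $l$ satisfies

$$\int_{\Omega^c}\nu_r\,d\lambda\le\sum_P\ \sum_{l:\,2^{-l}\le2^r\lambda(P)}2^{2-l}\le2^{r+3}\lambda(\Omega).$$

Consequently $4^{-r}\nu_r(s)\to0$ for almost all $s\notin\Omega$.

Now $\int_{J_l}f_x$ is the integral of $\phi$ over at most two intervals of total length $2^{-l-r}$, lying within $2^{1-l}$ of $s$. Four dyadic intervals of that length suffice to cover them. So the mean of $f_x$ on $J_l$ is at most $4\tau$ unless $l$ is bad. It never exceeds $2^{r+1}Mf(x)$. Thus

$$\int\gamma_rf_x\le8\tau+4^{1-r}\nu_r(s)Mf(x).$$

Since $T_nf(x)-\int\gamma_{r(n)}f_x\to0$, this proves (3.1).

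If $Y$ is bounded and $h$ is bounded and continuous, then at each point of the support (1.5) gives

$$\limsup_nE|m_n(x)-m(x)|\le\limsup_nT_n|m-h|(x)+|m(x)-h(x)|.$$

Let $h\to m$ in $L^1(\mu)$ and use (3.1) to obtain (1.3). For general $Y$, use (2.4), where $B$ may now be replaced by one, and apply (3.1) to $f_k$. ∎

## 4. Bounded responses

In this section and the next, the weights are probability vectors. Define

$$\Delta=\lim_{\epsilon\downarrow0}\ \sup_n\ \sup_{\delta(H)\le\epsilon}\int_Hg_n. \tag{4.1}$$

By (1.8), condition (1.6) implies $\Delta=0$. Since $\lambda(H)\le\delta(H)$ for $H\subset[0,1]$, and each $g_n$ is bounded, finitely many $n$ may be omitted from (4.1).

**THEOREM 4.1.** *Assume (1.5). For every norm and every distribution with $0\le Y\le1$,*

$$\limsup_nE|m_n(x)-m(x)|\le\Delta\quad\text{for almost all }x(\mu). \tag{4.2}$$

*For every test norm there are $\mu$ and a set $A$ with $\mu(A)\le1/8$ such that, for $Y=I_A(X)$, equality holds at almost all $x\notin A$.*

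**PROOF OF THEOREM 4.1.** Take $x$ and $\phi$ as in the proof of Theorem 2.1(a), so that $|\phi|\le1$. For $H=\{u\le t:|\phi(u)|>\epsilon\}$,

$$E|m_n(x)-m(x)|\le(\max_iv_{ni})^{1/2}+\epsilon+\int_Hg_n+\int_t^1g_n.$$

As $t\to0$, $\delta(H)\to0$. Let $n\to\infty$, then $t\to0$, then $\epsilon\to0$. This gives (4.2).

For the second assertion we may assume $\Delta>0$. By (4.1) and (1.5)(ii), for all $r$ and $t>0$ there are $n\ge r$ and $H\subset[0,t]$ with

$$\delta(H)\le2^{-r-3},\qquad\int_Hg_n\ge(1-2^{-r})\Delta. \tag{4.3}$$

Apply Lemma 2.2 with $b_r=2^{r+3}$, and put $A=\bigcup A_r$. On $G_r\setminus A$ we have $m=0$ and $Em_{n_r}(x)\ge(1-2^{-r})^2\Delta$. Almost every $x$ lies in infinitely many $G_r$. ∎

## 5. Discrimination

Let $Y$ take finitely many values. The weighted nearest neighbor rule selects a class $j$ that maximizes $\sum_iv_{ni}I_{(Y_{(i)}=j)}$. Let $L_n$ be its probability of error given the data, and $L^*$ the Bayes probability of error.

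We say that the weights have *one scale* if, for some sequence $k_n$,

$$\lim_{a\to\infty}\liminf_n\sum_{k_n/a\le i\le ak_n}v_{ni}=1.$$

The weights in conditions (2.1) and (4.2) of Devroye (1981) have one scale.

**THEOREM 5.1.** *Consider the following statements.*

(A) *Condition (1.5) holds and $\Delta=0$.*

(B) *Property (1.3) holds for all distributions with bounded $Y$.*

(C) *Property (1.2) holds for all distributions with bounded $Y$.*

(D) *$L_n\to L^*$ in probability for all distributions.*

*For every norm, each statement implies the next. They are equivalent for every test norm. If the weights have one scale, they are equivalent for every dimension and every norm.*

REMARK 5.1. The weights of Theorem 3.2 have $\Delta=1$. The resulting rule is Bayes risk consistent for all distributions on the line, but not for all distributions in $R^3$ with a generic norm.

**PROOF OF THEOREM 5.1.** Theorem 4.1 shows that (A) implies (B), and bounded convergence then gives (C). Next, $EL_n-L^*$ is at most twice the sum of the $L^1$ errors of the estimated class probabilities (Stone, 1977). So (C) implies (D).

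Assume (D), and use the classes $0$ and $1$. Let $0<\epsilon<1/5$. First let $X$ be constant and $m=\frac12-\epsilon$. The centered variable $W=m_n-m$ satisfies $|W|\le1$. Conditioning on the response with the largest weight gives

$$EW^+=\tfrac12E|W|\ge m(1-m)\max_iv_{ni}.$$

Hence $P\{m_n>\frac12\}\ge\max_iv_{ni}/5-\epsilon$. The left side tends to zero and $\epsilon$ is arbitrary, so (1.5)(i) holds.

Next take any $\mu$ and $A$. Let $m=1$ on $A$ and $m=\frac12-\epsilon$ elsewhere. Then

$$P\{m_n(x)>\tfrac12\}\ge2E\{m_n(x)-\tfrac12\}\ge T_nI_A(x)-2\epsilon.$$

By (D), the integral of the left side over $A^c$ tends to zero. Therefore

$$\int_{A^c}T_nI_A\,d\mu\to0\quad\text{for all }\mu\text{ and }A. \tag{5.1}$$

With two atoms of masses $t$ and $1-t$, this gives $\int_t^1g_n\to0$, which is (1.5)(ii).

Suppose that $\Delta>0$. For a test norm, the construction following (4.3) contradicts (5.1), since $\mu(G_r\setminus A)\ge1/8$.

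Suppose instead that the weights have one scale. Markov's inequality gives $P\{i/(an)\le U_{(i)}\le ai/n\}\ge1-2/a$. So there is an integer $J$ such that, for large $n$, the integral of $g_n$ outside $[2^{-J}k_n/n,2^Jk_n/n]$ is at most $\Delta/4$. We may require $n$ to be this large in (4.3). Each set $H$ there then has a subset $H'$ with $\sup H'\le2\inf H'$ and $\int_{H'}g_n\ge\Delta/(8J)$. Lemma 2.2 applies to these subsets for every norm, and again contradicts (5.1). ∎

## 6. Explicit conditions and examples

The variable $nU_{(i)}$ fluctuates by about $\sqrt i$, and this smooths the weights over windows of that length. Recall that $V_{nj}=\sum_{j^2\le i<(j+1)^2}|v_{ni}|$. For a set $D$ of positive integers, write $\delta(D)=\sup_k|D\cap[1,k]|/k$.

**THEOREM 6.1.** *Suppose that $v_{ni}=0$ for $i>n/2$ and all large $n$. Then (1.6) is equivalent to*

$$\sup_n\sum_{j\ge1}\max_{l\ge j}V_{nl}<\infty. \tag{6.1}$$

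*For probability weights, $\Delta=0$ is equivalent to*

$$\lim_{\epsilon\downarrow0}\ \sup_n\ \sup_{\delta(D)\le\epsilon}\ \sum_{j\in D}V_{nj}=0. \tag{6.2}$$

**COROLLARY 6.1.** *Let $a\ge1$, $k=k_n\to\infty$ and $k^a/n\to0$. Give weight $1/k$ to each of the ranks $\lfloor j^a\rfloor$, $j\le k$. For every dimension and norm, each of (1.2), (1.3) and* (D) *holds if and only if $a\le2$.*

**PROOF OF THEOREM 6.1.** Here $c,C$ denote positive absolute constants. For $i\le n/2$, the density $\varphi_i$ of $(nU_{(i)})^{1/2}$ is proportional to $s^{2i-1}(n-s^2)^{n-i}$. Its mode $s_i$ satisfies $s_i^2=n(2i-1)/(2n-1)\in[i-\frac12,i]$. Moreover,

$$(\log\varphi_i)''(s)=-\frac{2i-1}{s^2}-\frac{2(n-i)(n+s^2)}{(n-s^2)^2}$$

is at most $-1$ everywhere, and at least $-C$ for $|s-s_i|\le1/4$. Hence

$$cI_{(|s-s_i|\le1/4)}\le\varphi_i(s)\le Ce^{-(s-s_i)^2/2}.$$

Put $h=\sum_i|v_{ni}|\varphi_i$ and $V_j=V_{nj}$, with $V_j=0$ for $j\le0$. Then

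$$h(s)\le C\sum_{k=-\infty}^\infty e^{-|k|}V_{\lfloor s\rfloor+k},\qquad\int_{j-1}^{j+2}h\ge cV_j. \tag{6.3}$$

Let a star denote the least nonincreasing majorant. The first inequality gives $\int h^*\le C\sum_ke^{-|k|}(|k|+2)\sum_{j\ge1}V_j^*$. The second gives $\int h^*\ge c\sum_{j\ge2}V_j^*$, and also $V_1^*\le\int h$. So $\int h^*$ and $\sum_{j\ge1} V_j^*$ are comparable.

Partition $(0,\infty)$ into geometric intervals of a fixed ratio. For any $\psi\ge0$, $\int\psi^*$ is comparable to the sum of the suprema of $t\psi(t)$ over these intervals. Likewise $\delta(H)$ is comparable to the supremum of the integrals of $I_H(t)/t$ over them. Under $u=s^2/n$ we have $ug_n(u)=sh(s)/2$ and $du/u=2\,ds/s$. Thus $\int g_n^*$ and $\int h^*$ are comparable, which proves the first assertion. The substitution also changes $\delta(H)$ by a bounded factor, so we may test $\Delta=0$ with $h$ in place of $g_n$.

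If $\delta(D)\le\epsilon\le1/2$, then $H=\bigcup_{j\in D}[j-1,j+2]$ has $\delta(H)\le6\epsilon$ and $\int_Hh\ge c\sum_{j\in D}V_j$. So $\Delta=0$ implies (6.2).

Conversely, let $\delta(H)\le\epsilon^2$. Let $D_k$ be the set of $j\ge1$ with $\lambda(H\cap[j-k,j-k+1))>\epsilon$. Then $\delta(D_k)\le(|k|+2)\epsilon$, and (6.3) gives

$$\int_Hh\le C\sum_ke^{-|k|}\Big(\epsilon+\sum_{j\in D_k}V_j\Big).$$

Under (6.2), this tends to zero with $\epsilon$, uniformly in $n$ and $H$. ∎

**PROOF OF COROLLARY 6.1.** The weights satisfy (1.5) and have one scale. If $a\le2$, at most $k^{a/2}$ of the $V_{nj}$ are nonzero, and each is $O(k^{-a/2})$. So (6.1) holds, and all three properties follow.

If $a>2$, the ranks with $k/2<j\le k$ carry at least half the weight. They lie in at most $k$ blocks, whose indices are of order $k^{a/2}$. So (6.2) fails. By Theorem 5.1, (D) fails, and hence so do (1.2) and (1.3). ∎

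REMARK 6.1. For the Euclidean norm in particular, we have characterized (1.2) for all weights, and Bayes risk consistency for weights with one scale. We have not decided whether, for this single norm and $d\ge2$, (1.6) is necessary for (1.3), or whether $\Delta=0$ is necessary for (D) without the one-scale assumption. Theorem 3.2 shows that neither is necessary for $d=1$. Almost sure convergence is not treated here.
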